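# Data-driven MPC of linear systems with unknown noise level and order: the role of random excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust stability guarantees for data-driven model predictive control (DD-MPC) rely on a noise bound, which sets the regularization weights, or on the exact system order. We study when both can be dispensed with. We consider minimal linear time-invariant (LTI) systems with a known upper bound on the order, polytopic input constraints, and one finite open-loop trajectory with output measurement noise. For worst-case noise, we prove an impossibility result. If a design returns continuous time-invariant controllers and stabilizes all such systems from noise-free data, then arbitrarily small noise makes it fail on every system whose order is below the bound. A second version covers all causal controllers that retain the feasible set of nominal MPC. We then show that an arbitrarily small random dither removes this obstruction for all offline noise that is independent of the input. If the data length $N$ exceeds an explicit number $N_0$, DD-MPC with a weight computed from the data is exponentially input-to-state stable under small online noise, on any bounded part of the nominal feasible set, with probability $1-O(\bar\varepsilon^{N-N_0})$. Here $\bar\varepsilon$ is the unknown offline noise level, and the constants depend on the system. A variant achieves local stabilization with the same exponent, and no design with continuous time-invariant controllers and the same tolerance for weakly observable modes has an exponent above $N$.

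## I. Introduction

The Fundamental Lemma [1] describes the trajectories of an LTI system as the image of a Hankel matrix of measured data. DD-MPC uses this matrix as its prediction model [2], [3]. With noisy data, one adds a slack variable and a regularization. Berberich, Köhler, Müller and Allgöwer [4] showed that the noise then acts as an input disturbance on model-based MPC, so that inherent robustness yields practical stability. Their scheme needs only an upper bound on the system order.

It does need the noise bound $\bar\varepsilon$, because its weights are powers of $\bar\varepsilon$. The same is true in [3], [5], see also the survey [6]. Other recent guarantees assume the exact order [7]. The order-free error bound in [8] concerns the open loop and leaves a weight to be tuned. Tuning-free schemes have been derived for stochastic noise models [9], [10], with prediction accuracy or predicted cost as the criterion. In practice, neither the noise bound nor the order is usually known. We call a design *blind* if it uses neither, and we ask whether a blind design can have the closed-loop guarantees of [4].

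In this paper, we show that the answer depends on whether the noise can be matched to the excitation, see Table I.

1. For worst-case noise, a blind design that works on all noise-free data has no robustness at any system of overestimated order. This holds for continuous time-invariant controllers, and for all causal controllers that retain the nominal feasible set (Corollary III.1).
2. For a sufficiently long random excitation and offline noise independent of it, the optimization problem of [4] with a weight computed from the data is robustly stabilizing, with probability tending to one as the noise vanishes (Theorem IV.1). The data length is fixed. The noise may be biased, correlated or deterministic.
3. For local stabilization, the exponent in our failure probability is optimal up to an additive constant, among designs with continuous time-invariant controllers that tolerate noise of order $\eta^2$ on a mode of strength $\eta$ (Theorem IV.2).

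| Known, besides an order bound | Worst-case offline noise | Offline noise independent of a random input |
|---|---|---|
| Noise bound | possible [4] | possible [4] |
| Exact order | possible by identification | possible by identification |
| Neither | **impossible** (Corollary III.1) | **possible with high probability** (Theorem IV.1) |

*Table I. Robust stabilization of every minimal system under sufficiently small noise, in the senses stated above.*

The first result is a control counterpart of Bakushinskii's veto for ill-posed inverse problems [11], which can be avoided by restricting the noise [12]. Pole-zero cancellations are a familiar difficulty of overparametrized models, see [13] for a recent instance. Our index argument is a nonlinear version of the parity obstruction to simultaneous stabilization [14]. Random inputs have been used against arbitrary noise in identification from long records [15], [16]. We use randomness at a fixed data length: it keeps the row space of the noise-free data away from that of the noise. As a consequence, the order and the harmful part of the noise can be read off the data.

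Section II contains preliminaries. Sections III and IV treat worst-case noise and random excitation, respectively, and Section V concludes. Two technical proofs are given in the appendix.

*Notation.* We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_Q^2=x^\top Qx$. The $k$-th largest singular value of $X$ is $\sigma_k(X)$, and $X^\dagger$ is its Moore–Penrose inverse. The vector $u_{[a,b]}$ stacks $u_a,\dots,u_b$. For a sequence of length $N$, the Hankel matrix $H_M(u)$ has the columns $u_{[j,j+M-1]}$, $j\in\mathbb I_{[0,N-M]}$. The sequence is persistently exciting of order $M$ if $H_M(u)$ has full row rank.

## II. Preliminaries

We consider a system $P$ given by
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,\tag{1}$$
with $x_k\in\mathbb R^{n_0}$, $u_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. It is controllable and observable, and only a bound $n\ge n_0\ge1$ is known. The set of all such systems is $\Sigma_n$. The input constraint set $\mathbb U$ is a compact convex polytope with $0\in\operatorname{int}\mathbb U$. We fix $Q,R\succ0$ and a horizon $L\ge2n$, and we set $M=L+n$.

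Let $\mathcal O_k$ and $\mathcal T_k$ be the matrices with $y_{[0,k-1]}=\mathcal O_kx_0+\mathcal T_ku_{[0,k-1]}$. The observability margin is
$$\omega=\min\{1,\sigma_{n_0}(\mathcal O_n)\}.$$

One experiment of length $N$ starts from a fixed unknown state $x_0^{\mathrm d}$. It yields $u^{\mathrm d}$ and $\tilde y^{\mathrm d}=y^{\mathrm d}+\varepsilon^{\mathrm d}$, where $\|\varepsilon_k^{\mathrm d}\|\le\bar\varepsilon$. With $E=H_M(\varepsilon^{\mathrm d})$, the data matrix is
$$\tilde H=\begin{bmatrix}H_M(u^{\mathrm d})\\H_M(\tilde y^{\mathrm d})\end{bmatrix}=\Theta H_{\mathrm{ux}}+\begin{bmatrix}0\\E\end{bmatrix},\quad
\Theta=\begin{bmatrix}I&0\\\mathcal T_M&\mathcal O_M\end{bmatrix},\quad
H_{\mathrm{ux}}=\begin{bmatrix}H_M(u^{\mathrm d})\\x_0^{\mathrm d}\ \cdots\ x^{\mathrm d}_{N-M}\end{bmatrix}.\tag{2}$$

**Theorem II.1** ([1, Corollary 2]). *If $u^{\mathrm d}$ is persistently exciting of order $M+n$, then $H_{\mathrm{ux}}$ has full row rank $r:=mM+n_0$.*

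Online, we measure $\tilde y_t=y_t+v_t$ with $\|v_t\|\le\bar v$. We write $\xi_t=(u_{[t-n,t-1]},y_{[t-n,t-1]})$, and $\tilde\xi_t$ for its noisy version. We also use $\phi_t=(u_{[t-n,t-1]},x_{t-n})$. Both $x_t$ and $\xi_t$ are linear in $\phi_t$, and by observability $\|\xi_t\|$ and $\|\phi_t\|$ are equivalent norms.

We write $a\lesssim b$ if $a\le cb$, where $c$ depends only on $(A,B)$, a bound on $\|[C\ D]\|$, the quantities $n,L,N,Q,R,\mathbb U,x_0^{\mathrm d}$, and the distribution of $u^{\mathrm d}$. Such constants are called *uniform*. In particular, they depend neither on $\omega$ nor on the noise. A vector is $O(\delta)$ if its norm is $\lesssim\delta$.

Let
$$\mathbb V=\{u\in\mathbb U^L\mid u_k=0\text{ for }k\ge L-n\},\qquad Gu=\sum_{k=0}^{L-n-1}A^{L-n-1-k}Bu_k .$$
Nominal MPC with terminal equality constraints solves
$$\min_{u\in\mathbb V}\ \sum_{k=0}^{L-1}\|u_k\|_R^2+\|y_k\|_Q^2\quad\text{s.t.}\quad y=\mathcal O_Lx+\mathcal T_Lu,\quad A^{L-n}x+Gu=0.\tag{3}$$
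By observability, this is the noise-free scheme of [3], [4], in which the last $n$ inputs and outputs vanish. We denote the minimizer by $\bar u^*(x)$, the optimal cost by $J^*(x)$, and the set of feasible states by $\mathbb X$. Since $L-n\ge n_0$, the set $\mathbb X$ contains a neighborhood of the origin.

The following is a special case of Hoffman's error bound.

**Lemma II.1** ([17]). *For all $u^1,u^2\in\mathbb V$, there exists $u\in\mathbb V$ with $Gu=Gu^2$ and $\|u-u^1\|\lesssim\|G(u^1-u^2)\|$.*

Nominal stability is known [3]. We include a proof because we need uniform constants.

**Lemma II.2.** *We have $\|\bar u^*(x)\|\lesssim\|x\|$ on $\mathbb X$, and $\bar u^*$ is linear near the origin. Under $u_t=\bar u_0^*(x_t)$, the set $\mathbb X$ is invariant and $\|x_t\|\lesssim\gamma_0^t\|x_0\|$ for a uniform $\gamma_0\in(0,1)$.*

*Proof.* Lemma II.1 with $u^1=0$ gives a feasible input of norm $\lesssim\|x\|$. Hence $J^*(x)\lesssim\|x\|^2$ and $\|\bar u^*(x)\|\lesssim\|x\|$. For small $x$, the inequality constraints are therefore inactive and the minimizer is linear in $x$.

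The input $\bar u^*(x_t)$, shifted by one step and extended by zero, is feasible at $x_{t+1}$ and costs at most $J^*(x_t)$. Let $\Delta_t$ be its difference from $\bar u^*(x_{t+1})$. Strong convexity gives $\|\Delta_t\|^2\lesssim J^*(x_t)-J^*(x_{t+1})$, so that $\sum_t\|\Delta_t\|^2\lesssim\|x_0\|^2$.

The plan $\bar u^*(x_t)$ steers $x_t$ to zero in $L$ steps. Each of its entries differs from the input that is actually applied by at most $\sum_{i<L}\|\Delta_{t+i}\|$. Thus $\|x_{t+L}\|\lesssim\sum_{i<L}\|\Delta_{t+i}\|$, while $\|x_t\|\lesssim\|x_0\|$ for $t<L$. Hence $W(x_0)=\sum_{t\ge0}\|x_t\|^2$ satisfies $\|x\|^2\le W(x)\lesssim\|x\|^2$ on $\mathbb X$. Since $W(x_{t+1})=W(x_t)-\|x_t\|^2$, the decay is exponential. ∎

For noisy data and a weight $\mu>0$, robust DD-MPC solves
$$\begin{aligned}\min_{\alpha,\sigma,\hat u,\hat y}\ &\sum_{k=0}^{L-1}\big(\|\hat u_k\|_R^2+\|\hat y_k\|_Q^2\big)+\mu\|\alpha\|^2+\frac1\mu\|\sigma\|^2\\
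\text{s.t.}\ &\begin{bmatrix}\hat u_{[-n,L-1]}\\\hat y_{[-n,L-1]}+\sigma\end{bmatrix}=\tilde H\alpha,\quad(\hat u_{[-n,-1]},\hat y_{[-n,-1]})=\tilde\xi_t,\\
&\hat u_{[0,L-1]}\in\mathbb V,\quad\hat y_{[L-n,L-1]}=0,\end{aligned}\tag{4}$$
and applies $u_t=\hat u_0^*$ at every time step. With $\mu$ equal to a power of $\bar\varepsilon$, this is the optimization problem of [4]. For $\mu=0$, we minimize $\|\sigma\|$ first and the sum of stage costs second.

Problem (4) is feasible for every $\tilde\xi_t$ if $H_M(u^{\mathrm d})$ has full row rank. The optimal input is then unique and continuous in $\tilde\xi_t$, because it results from one strictly convex parametric quadratic program, or from two in succession if $\mu=0$ [18].

**Definition II.1.** A *blind design* chooses $u^{\mathrm d}$ from a bounded set and maps $(u^{\mathrm d},\tilde y^{\mathrm d})$ to a controller. Both steps may be random and are assumed measurable. They may depend on $n,L,N,Q,R,\mathbb U$, but on no further information about the system or the noise.

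We consider two classes of controllers.

- A *continuous controller* is a finite-dimensional time-invariant system $\zeta_{t+1}=f(\zeta_t,\tilde y_t)$, $u_t=g(\zeta_t)$, where $f$ and $g$ are continuous and vanish at the origin. It *stabilizes* $P$ if $(x,\zeta)=0$ is locally asymptotically stable for $v=0$. Scheme (4) is of this form with $\zeta_t=\tilde\xi_t$.
- A *causal controller* is any sequence of maps $u_t=K_t(u_{[-n,t-1]},\tilde y_{[-n,t-1]})\in\mathbb U$. It *retains the feasible set* of $P$ if, for $v=0$, the state stays bounded for every $\phi_0$ with $x_0\in\mathbb X$. This class includes multi-step, discontinuous and adaptive schemes.

## III. Blind designs with worst-case noise

Let $P$ have order $n_0<n$, and fix $\lambda>1$ outside the spectrum of $A$. Write $u^{(1)}$ for the first input component and $\mathbf e$ for the first unit vector of $\mathbb R^p$. For $\eta>0$, the system $P_\eta$ has the state equation of (1) together with
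$$z_{k+1}=\lambda z_k+u_k^{(1)},\qquad y_k=Cx_k+Du_k+\eta\,\mathbf e\,(z_{k+1}-z_k).\tag{5}$$
It is a parallel connection of two minimal systems with disjoint spectra, so $P_\eta\in\Sigma_n$. The added mode is unstable and weakly observable, and it does not affect the output at an equilibrium.

**Theorem III.1.** *Let $n_0<n$. There exist $c_1,c_2>0$ such that the following holds for all $\eta>0$.*

*(i) No continuous controller stabilizes both $P$ and $P_\eta$.*

*(ii) If a causal controller retains the feasible set of $P_\eta$, then some online noise with $\|v_t\|\le c_2\eta$ produces $\sup_t\|u_t\|\ge c_1$ when the controller is applied to $P$ with $\phi_0=0$.*

*Proof.* **(i). Continuous controllers.** We use the following classical fact [19]. If the origin is an asymptotically stable fixed point of a continuous map $\Phi$ in finite dimensions, then $\mathrm{id}-\Phi$ has Brouwer degree $+1$ on every sufficiently small neighborhood of the origin.

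Suppose that $(f,g)$ stabilizes both systems, with closed-loop maps $\Phi(x,\zeta)$ and $\Phi_\eta(x,\zeta,z)$. For $\tau\in[0,1]$, let $s_\tau=(\lambda-1)z+\tau g^{(1)}(\zeta)$ and
$$\Psi_\tau(x,\zeta,z)=\begin{bmatrix}x-Ax-Bg(\zeta)\\\zeta-f\big(\zeta,\,Cx+Dg(\zeta)+\tau\eta\,\mathbf e\,s_\tau\big)\\-s_\tau\end{bmatrix}.$$
At a zero of $\Psi_\tau$ we have $s_\tau=0$, so $(x,\zeta)$ is a fixed point of $\Phi$. Near the origin, this forces $(x,\zeta)=0$ and then $z=0$. Hence the local degree of $\Psi_\tau$ does not depend on $\tau$.

The map $\Psi_1=\mathrm{id}-\Phi_\eta$ has degree $+1$. The map $\Psi_0$ is the Cartesian product of $\mathrm{id}-\Phi$ and $z\mapsto(1-\lambda)z$, so it has degree $-1$. This is a contradiction.

**(ii). Causal controllers.** The feasible set of Problem (3) for $P_\eta$ does not depend on $\eta$. It contains a point $(0,z^*)$ with $z^*>0$. Start $P_\eta$ with zero past inputs, $x_{-n}=0$ and $z_{-n}=\lambda^{-n}z^*$. Since $z_t$ stays bounded,
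$$z_t=-\sum_{i\ge0}\lambda^{-i-1}u^{(1)}_{t+i}\qquad\text{for all }t\ge-n.$$
At $t=0$, this gives $\sup_t\|u_t\|\ge c_1:=(\lambda-1)z^*$. It also gives
$$|z_{t+1}-z_t|\le c_2:=\frac{2\max_{u\in\mathbb U}\|u\|}{\lambda-1}.$$
The same inputs and measurements form a closed-loop trajectory of $P$ with $\phi_0=0$ and $v_t=\eta\,\mathbf e\,(z_{t+1}-z_t)$. ∎

Now run the offline experiment on $P_\eta$ from the state $(x_0^{\mathrm d},0)$. Its exact output equals the output of $P$ with the noise
$$\varepsilon_k^{\mathrm d}=\eta\,\mathbf e\,(z^{\mathrm d}_{k+1}-z^{\mathrm d}_k),\qquad\|\varepsilon_k^{\mathrm d}\|\le c_3\eta.\tag{6}$$
Here $c_3>0$ depends only on $\lambda$, $N$ and the bound on $u^{\mathrm d}$.

**Corollary III.1.** *Consider a blind design, a system $P\in\Sigma_n$ with $n_0<n$, and any $\bar\varepsilon>0$. There is an offline noise bounded by $\bar\varepsilon$, depending linearly and causally on $u^{\mathrm d}$, with the following properties.*

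*(i) Suppose that the design returns continuous controllers and, from noise-free data with any initial state, almost surely stabilizes each system in $\Sigma_n$. Then, under this noise, it almost surely fails to stabilize $P$.*

*(ii) Suppose that the design returns causal controllers and, from noise-free data with any initial state, almost surely retains the feasible set of each system in $\Sigma_n$. Then, under this noise, there is almost surely an online noise bounded by $\bar\varepsilon$ that drives $P$ from rest to $\sup_t\|u_t\|\ge c_1$. The constant $c_1>0$ does not depend on $\bar\varepsilon$.*

*Proof.* Use (6) with $\eta=\bar\varepsilon/\max\{c_2,c_3\}$. The design receives noise-free data of $P_\eta$. Its controller therefore almost surely stabilizes $P_\eta$ in case (i), and retains the feasible set of $P_\eta$ in case (ii). Apply Theorem III.1. ∎

Part (ii) excludes every estimate $\|\xi_t\|\le c\gamma^t\|\xi_0\|+\beta(\bar\varepsilon)$ with $\beta(\bar\varepsilon)\to0$ as $\bar\varepsilon\to0$. Thus no blind design has both the nominal and the robust guarantee of [4]. The corollary applies, for example, to subspace predictive control [20] with terminal equality constraints. It also applies to identification followed by a stabilizing linear design, for any order selection rule that is correct on exact data. No finite data length avoids it.

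For linear controllers, the instability can be made arbitrarily fast. Replace $z_{k+1}-z_k$ in (5) by $z_{k+1}-\lambda_0z_k$, where $1\le\lambda_0<\lambda$. A block row operation shows that the monic closed-loop characteristic polynomials satisfy $q_\eta(\lambda_0)=(\lambda_0-\lambda)q(\lambda_0)$. If the modified system is stabilized, then $q_\eta(\lambda_0)>0$. Hence $q(\lambda_0)<0$, and the loop with $P$ has a real pole above $\lambda_0$.

Theorem III.1 also bears on the question in [4] of inferring the guarantees from data alone. Suppose that $n_0<n$ and that the actual noise is strictly below a known bound. Then $P$ and $P_\eta$ are both consistent with the data for small $\eta$, so no continuous controller can be certified as stabilizing.

## IV. Blind designs with random excitation

If $u^{\mathrm d}$ is deterministic, then (6) is one fixed sequence. If $u^{\mathrm d}$ is random, the noise has to follow the input. In this section, we show that excluding this dependence is enough. Section IV-A recovers the order and the noise level, Section IV-B proves closed-loop stability, and Section IV-C studies the probability of failure.

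### A. Order and noise level from data

**Assumption IV.1.** The input $u^{\mathrm d}$ has a bounded density on $\mathbb R^{mN}$. It takes values in a compact set of sequences that are persistently exciting of order $M+n$, and
$$N>N_0:=(m+p+1)M+2n-2.$$
The noise $\varepsilon^{\mathrm d}$ is deterministic or independent of $u^{\mathrm d}$.

Persistence of excitation is an open condition. Hence any such sequence of length $N>N_0$ qualifies once a sufficiently small uniform dither is added. By conditioning on the noise, we may treat it as deterministic in all proofs.

Split $H_M(u^{\mathrm d})$ into its first $n$ block rows $U_{\mathrm p}$ and its last $L$ block rows $U_{\mathrm f}$. Split the output and noise matrices in the same way. We compute the following quantities once, offline.

1. With $Z=[U_{\mathrm p}^\top\ \tilde Y_{\mathrm p}^\top\ U_{\mathrm f}^\top]^\top$, form the least-squares predictor $\tilde Y_{\mathrm f}Z^\dagger$ of [20]. Let $\hat{\mathcal T}$ be its block multiplying $U_{\mathrm f}$, and let $\rho=\|\tilde Y_{\mathrm f}(I-Z^\dagger Z)\|$.
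2. Let $\hat\Gamma$ consist of block rows $n,\dots,2n-1$ and block columns $0,\dots,n-1$ of $\hat{\mathcal T}$. This estimates the matrix of Markov parameters used in realization theory [21].
3. With $\max\emptyset=0$, set
$$\hat n=\max\big\{k\in\mathbb I_{[1,n]}\ \big|\ \sigma_k(\hat\Gamma)\,\sigma_{mM+k}(\tilde H)>\rho\big\},\qquad\hat\varepsilon=\sigma_{mM+\hat n+1}(\tilde H).\tag{7}$$

The residual $\rho$ alone does not measure the noise. For example, if $n_0<n$ and $\varepsilon_k^{\mathrm d}=\bar\varepsilon\lambda^{k-N}\mathbf e$, then the data are an exact trajectory of an uncontrollable system of order $n_0+1$, and $\rho=0$. The factor $\sigma_k(\hat\Gamma)$ in (7) tests whether an apparent mode responds to the input.

Let $\Pi$ be the orthogonal projector onto $\ker E$, and define
$$\kappa=1+\frac1{\sigma_r(H_{\mathrm{ux}}\Pi)}\in[1,\infty].$$
This number is finite if the data remain exciting after all directions affected by the noise are discarded. It is used only in the analysis.

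**Lemma IV.1.** *Under Assumption IV.1, $\Pr[\kappa\ge s]\lesssim s^{-(N-N_0)}$ for all $s>0$.*

The proof is given in the appendix. The constant is the same for all noise sequences. The next result is deterministic.

**Proposition IV.1.** *Let Assumption IV.1 hold. There is a uniform $c_*\in(0,1]$ such that, on the event*
$$\kappa\bar\varepsilon\le c_*\omega^2,\tag{8}$$
*we have $\hat n=n_0$ and*
$$\tilde H=\Theta S+\begin{bmatrix}0\\E_\perp\end{bmatrix}\tag{9}$$
*for a matrix $S$ of full row rank with $\|S^\dagger\|\lesssim1$ and a matrix $E_\perp$ with*
$$\hat\varepsilon\le\|E_\perp\|\lesssim\min\{\bar\varepsilon,\kappa\hat\varepsilon\},\qquad\|E_\perp\|^2\le\hat\varepsilon\le1.\tag{10}$$
*The implied constants remain valid if $c_*$ is decreased.*

*Proof.* Theorem II.1 and compactness give $\|H_{\mathrm{ux}}\|\lesssim1$ and $\sigma_r(H_{\mathrm{ux}})\gtrsim1$. Further, $\|E\|\lesssim\bar\varepsilon\le c_*\omega^2$. We have $\Theta=T\operatorname{diag}(I,\mathcal O_M)$ with $T=\left[\begin{smallmatrix}I&0\\\mathcal T_M&I\end{smallmatrix}\right]$ and $\|T^{-1}\|\lesssim1$. Hence $\sigma_r(\Theta)\gtrsim\omega$.

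The number $\kappa$ is finite, also for $\bar\varepsilon=0$, where $\Pi=I$. The matrix $\Lambda=(H_{\mathrm{ux}}\Pi)^\dagger$ satisfies $H_{\mathrm{ux}}\Lambda=I$ and $E\Lambda=0$. Therefore
$$\tilde H\Lambda=\Theta,\qquad\|\Lambda\|\le\kappa.\tag{11}$$

**(i). The residual bounds the estimation error.** By the Cayley–Hamilton theorem, $\mathcal O_LA^n=K_{\mathrm y}\mathcal O_n$ for a matrix $K_{\mathrm y}$ determined by $A$. The rows of $Y_{\mathrm f}-K_{\mathrm y}Y_{\mathrm p}$ thus lie in the row space of $H_M(u^{\mathrm d})$. It follows that
$$\tilde Y_{\mathrm f}(I-Z^\dagger Z)=(E_{\mathrm f}-K_{\mathrm y}E_{\mathrm p})(I-Z^\dagger Z),$$
and hence $\rho\lesssim\bar\varepsilon$.

Let $\Lambda_{\mathrm f}$ contain the columns of $\Lambda$ that belong to the future inputs. By (11) and causality,
$$U_{\mathrm p}\Lambda_{\mathrm f}=0,\quad\tilde Y_{\mathrm p}\Lambda_{\mathrm f}=0,\quad U_{\mathrm f}\Lambda_{\mathrm f}=I,\quad\tilde Y_{\mathrm f}\Lambda_{\mathrm f}=\mathcal T_L .$$
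Thus $\tilde Y_{\mathrm f}(I-Z^\dagger Z)\Lambda_{\mathrm f}=\mathcal T_L-\hat{\mathcal T}$. Taking the submatrix from Step 2 gives
$$\|\hat\Gamma-\Gamma\|\le\kappa\rho,\qquad\Gamma=\mathcal O_n\begin{bmatrix}A^{n-1}B&\cdots&B\end{bmatrix}.\tag{12}$$

**(ii). The order.** The matrices $\Gamma$ and $\Theta H_{\mathrm{ux}}$ have ranks $n_0$ and $r$, and their smallest nonzero singular values are $\gtrsim\omega$. By (2), (8) and (12), both are perturbed by $\lesssim c_*\omega^2$. For small $c_*$, we obtain $\sigma_{n_0}(\hat\Gamma)\sigma_r(\tilde H)\gtrsim\omega^2$, whereas $\rho\lesssim c_*\omega^2$. Hence $k=n_0$ passes the test in (7).

For $k>n_0$ and small $c_*$,
$$\sigma_k(\hat\Gamma)\,\sigma_{mM+k}(\tilde H)\le\kappa\rho\,\|E\|\le\rho .$$
Thus $\hat n=n_0$ and $\hat\varepsilon=\sigma_{r+1}(\tilde H)$.

**(iii). The noise level.** Equation (9) holds with
$$E_\perp=(I-\mathcal O_M\mathcal O_M^\dagger)E,\qquad S=H_{\mathrm{ux}}+\begin{bmatrix}0\\\mathcal O_M^\dagger E\end{bmatrix}.$$
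We have $\|\mathcal O_M^\dagger E\|\le\|E\|/\omega\lesssim c_*$. For small $c_*$, the matrix $S$ thus has full row rank and $\|S\|,\|S^\dagger\|\lesssim1$. Since $\Theta S$ has rank $r$, we also have $\hat\varepsilon\le\|E_\perp\|\le\|E\|\lesssim\bar\varepsilon$. For small $c_*$, this implies $\|E_\perp\|\le\omega\le1$.

Choose a unit vector $a$ with $\|E_\perp a\|=\|E_\perp\|$. By (9) and (11),
$$\tilde H\begin{bmatrix}\Lambda&a-\Lambda Sa\end{bmatrix}=T\begin{bmatrix}I&0&0\\0&\mathcal O_M&E_\perp a\end{bmatrix}.$$
The three block columns of the last matrix are mutually orthogonal. The $(r+1)$-th singular value of the right-hand side is therefore $\gtrsim\|E_\perp\|$. That of the left-hand side is $\lesssim\kappa\hat\varepsilon$. Hence $\|E_\perp\|\lesssim\kappa\hat\varepsilon$.

Finally, $\|E_\perp\|^2\lesssim\kappa\bar\varepsilon\hat\varepsilon\le c_*\hat\varepsilon$, which completes (10) for small $c_*$. ∎

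The matrix $E_\perp$ is the part of the noise that cannot be absorbed into the initial states. By (10), the computable number $\sqrt{\hat\varepsilon}$ is a valid bound on this part, and it tends to zero with $\bar\varepsilon$.

### B. Closed-loop stability without a noise bound

Following [4], we interpret the effect of the noise as an input disturbance for nominal MPC. We cannot apply [4, Theorem IV.1], because our weight need not bound the online noise. The next result allows any online noise. It also allows the true state to lie outside $\mathbb X$.

**Proposition IV.2.** *Suppose that (9) holds with $S$ of full row rank, $\|S^\dagger\|\lesssim1$ and $\|E_\perp\|^2\le\mu\le1$. Let $\chi=1+\|E_\perp\|/\mu$, with $\chi=1$ if $\mu=0$. For any $\phi_t$, any online noise and any $x^0\in\mathbb X$, set*
$$h=\|\phi_t\|+\|x^0\|,\qquad d=\|v_{[t-n,t-1]}\|+\|x_t-x^0\|,\qquad\delta=\frac{\chi}{\omega}\big(\sqrt\mu\,h+d\big).$$
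*Then the optimal input of Problem (4) satisfies*
$$\|\hat u^*_{[0,L-1]}-\bar u^*(x^0)\|\lesssim\delta+\sqrt{\delta h}.\tag{13}$$

The proof is given in the appendix. We can now state the main result.

**Theorem IV.1.** *Let Assumption IV.1 hold, and apply Problem (4) with $\mu=\sqrt{\hat\varepsilon}$ from (7). For every $P\in\Sigma_n$ and $\bar r>0$, there exist $c_4,c_5,\bar v_{\max}>0$ and $\gamma\in(0,1)$ such that the following holds. For every $\bar\varepsilon\ge0$ and every offline noise bounded by $\bar\varepsilon$, with probability at least*
$$1-c_4\,\bar\varepsilon^{\,N-N_0},$$
*we have $\hat n=n_0$, and the closed loop satisfies $u_t\in\mathbb U$ and*
$$\|\xi_t\|\le c_5\gamma^t\|\xi_0\|+c_5\bar v\qquad\text{for all }t\ge0,\tag{14}$$
*for all initial conditions with $x_0\in\mathbb X$ and $\|\xi_0\|\le\bar r$, and for all online noise with $\bar v\le\bar v_{\max}$.*

*Proof.* In this proof, constants may depend on $P$ and $\bar r$. We work on the event (8). For any fixed $c_*$, it has the claimed probability by Lemma IV.1. Problem (4) is always feasible, so $u_t\in\mathbb U$.

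By (10), we have $\|E_\perp\|\le\mu\le1$, so that $\chi\le2$. Also $\mu\lesssim\sqrt{c_*}$, so we can make $\mu$ as small as needed by decreasing $c_*$. By (13) and Young's inequality, for every $\theta\in(0,1]$ there exist $\mu_\theta,c_\theta>0$ with
$$\|u_t-\bar u_0^*(x^0)\|\le\theta h+c_\theta d\qquad\text{if }\mu\le\mu_\theta.\tag{15}$$

**(i). Comparison over a finite time.** Let $\phi_t^0$ and $x_t^0$ belong to the nominal closed loop started at $\phi_0$. Lemma II.2 gives $x_t^0\in\mathbb X$ and $\|\phi_t^0\|\le c\gamma_0^t\|\phi_0\|$.

Put $e_t=\|\phi_t-\phi_t^0\|$. With $x^0=x_t^0$, we have $h\lesssim\|\phi_0\|+e_t$ and $d\lesssim e_t+\bar v$. Since $\phi_{t+1}$ is linear in $(\phi_t,u_t)$, inequality (15) yields
$$e_{t+1}\le c'\theta\|\phi_0\|+c_\theta'(e_t+\bar v),$$
where $c'$ does not depend on $\theta$.

We claim that, for all $T\ge0$ and $\vartheta>0$, there exist $\mu_T,c_T>0$ with
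$$e_t\le\vartheta\|\phi_0\|+c_T\bar v\qquad\text{for }t\le T\text{ and }\mu\le\mu_T.\tag{16}$$
This holds for $T=0$, because $e_0=0$. To pass from $T$ to $T+1$, choose $\theta$ with $c'\theta\le\vartheta/2$. Then use the claim for $T$ with $\min\{\vartheta,\vartheta/(2c_\theta')\}$ in place of $\vartheta$.

**(ii). Iteration.** Choose $r_0>0$ such that $\|\phi_t\|\le r_0$ implies $x_t\in\mathbb X$. Choose $r_1\ge r_0$ such that $\|\xi_0\|\le\bar r$ implies $\|\phi_0\|\le r_1$. Let $\vartheta=r_0/(4r_1)$, and fix $T\ge1$ with $c\gamma_0^T\le\vartheta$. Decrease $c_*$ so that $\mu\le\mu_T$, and set $\bar v_{\max}=r_0/(2c_T)$. By (16),
$$\|\phi_T\|\le2\vartheta\|\phi_0\|+c_T\bar v\le r_0 .$$
Thus $x_T\in\mathbb X$ and $\|\phi_T\|\le r_1$, and the argument can be restarted at time $T$. For all $i\ge0$ and $t\le T$, we obtain
$$\|\phi_{(i+1)T}\|\le\tfrac12\|\phi_{iT}\|+c_T\bar v,\qquad\|\phi_{iT+t}\|\le(c+1)\|\phi_{iT}\|+c_T\bar v .$$
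This proves (14) with $\gamma=2^{-1/T}$. ∎

The controller in Theorem IV.1 uses none of $\bar\varepsilon$, $\bar v$, $n_0$ and $\bar r$. The favorable event concerns only the offline experiment, so the online noise may be adversarial. For noise-free data, $\mu=0$ and the scheme coincides with nominal MPC on the feasible set. Corollary III.1 therefore applies to it. Neither the randomness of the input nor its independence from the noise can be dropped.

### C. The probability of failure

Consider a blind design that returns continuous controllers. Let $\pi(P,\bar\varepsilon)$ be the probability that it fails to stabilize $P$, with the supremum taken over all deterministic offline noise sequences bounded by $\bar\varepsilon$. For $P_\eta$, the experiment starts at $(x_0^{\mathrm d},0)$.

A design can reduce $\pi(P,\bar\varepsilon)$ by demanding more evidence before it accepts a weak mode. It then tolerates less noise on $P_\eta$. We therefore compare designs that satisfy, for some $c_6>0$,
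$$\pi(P_\eta,c_6\eta^2)\le\tfrac12\qquad\text{for all sufficiently small }\eta>0.\tag{17}$$

**Theorem IV.2.** *(i) Under Assumption IV.1, Problem (4) with $\mu=\hat\varepsilon$ achieves*
$$\pi(P,\bar\varepsilon)\lesssim(\bar\varepsilon/\omega^2)^{N-N_0}\tag{18}$$
*for every $P\in\Sigma_n$ and $\bar\varepsilon\ge0$. If $n_0<n$, it satisfies (17).*

*(ii) Let $n_0<n$. Every blind design that returns continuous controllers satisfies*
$$\pi(P,\bar\varepsilon)\ge(\tau/\bar\varepsilon)^N\big(1-\pi(P_\eta,\tau)\big)\tag{19}$$
*whenever $\eta,\tau>0$ and $c_3\eta+\tau\le\bar\varepsilon$. If it satisfies (17), then $\pi(P,\bar\varepsilon)\ge c_7\bar\varepsilon^N$ for some $c_7>0$ and all sufficiently small $\bar\varepsilon$.*

*Proof.* **(i). Upper bound.** On the event (8), the bounds (10) give
$$\chi\sqrt\mu=\sqrt{\hat\varepsilon}+\|E_\perp\|/\sqrt{\hat\varepsilon}\lesssim\sqrt{\kappa\bar\varepsilon}\le\sqrt{c_*}\,\omega$$
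if $\hat\varepsilon>0$. If $\hat\varepsilon=0$, then $\chi\sqrt\mu=0$.

Let $v=0$. After $n$ steps, the controller state equals $\xi_t$. The closed-loop map is continuous and fixes the origin, so it suffices to prove local exponential stability in $\phi_t$.

For small $\phi_t$, we have $x_t\in\mathbb X$ and $\bar u_0^*(x_t)=Kx_t$ for a matrix $K$. Proposition IV.2 with $x^0=x_t$ and $d=0$ gives
$$\|u_t-Kx_t\|\lesssim c_*^{1/4}\|\phi_t\|.$$
Let $\phi_{t+1}=\mathcal A\phi_t$ be the linear loop with $u_t=Kx_t$. By Lemma II.2, the norm $|\phi|=\sum_{t\ge0}\|\mathcal A^t\phi\|$ satisfies $\|\phi\|\le|\phi|\lesssim\|\phi\|$. Moreover, $|\mathcal A\phi|=|\phi|-\|\phi\|$. For a sufficiently small uniform $c_*$, the actual loop therefore satisfies $|\phi_{t+1}|\le|\phi_t|-\frac12\|\phi_t\|$ near the origin. Lemma IV.1 now gives (18).

The state equations of $P_\eta$ do not depend on $\eta$, and its output matrices are bounded for $\eta\le1$. Hence (18) holds for all these systems with one constant. The observability matrix of $P_\eta$ is that of $P_1$ multiplied by $\operatorname{diag}(I,\eta)$, so its margin is at least a fixed multiple of $\eta$. This proves (17) for small $c_6$.

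**(ii). Lower bound.** Compare two experiments with noise $\varepsilon_k^{\mathrm d}=\nu_k\mathbf e$, drawn independently of the design. The first uses $P_\eta$, with $\nu$ uniform on $[-\tau,\tau]^N$. The second uses $P$, with $\nu$ uniform on $[-\bar\varepsilon,\bar\varepsilon]^N$.

Condition on $u^{\mathrm d}$ and on any other randomness of the design. In both experiments, the measured output is uniform on an $N$-dimensional cube. By (6), the first cube is contained in the second. Every event is therefore at least $(\tau/\bar\varepsilon)^N$ times as likely in the second experiment as in the first.

In the first experiment, the controller stabilizes $P_\eta$ with probability at least $1-\pi(P_\eta,\tau)$. By Theorem III.1(i), such a controller does not stabilize $P$. This proves (19). For the last claim, take $\eta=\bar\varepsilon/(2c_3)$ and $\tau=c_6\eta^2$. ∎

Among designs with continuous controllers that satisfy (17), the best exponent thus lies between $N-N_0$ and $N$, where $N_0$ does not depend on $N$. Inequality (19) also shows that a guarantee with probability one is unattainable. If $\pi(P_\eta,\tau)\to0$ as $\tau\to0$ for every $\eta$, then $\pi(P,\bar\varepsilon)>0$ for every $\bar\varepsilon>0$.

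Compared with [4, Corollary IV.1], Theorem IV.1 needs no noise bound. It also holds for the one-step implementation and without a constraint qualification. In return, it requires a dithered experiment that may be longer, and it is a statement in probability. It does not cover offline errors that depend on the input, such as unmodeled dynamics. Corollary III.1 shows that no blind design with the same nominal guarantee covers all such errors. As in [4], the constants depend on the unknown system, and output constraints are not treated.

## V. Conclusion

We studied DD-MPC for minimal LTI systems when only an upper bound on the order is known. Under worst-case noise, a noise bound cannot be avoided: in the two senses of Corollary III.1, a design that works on all exact data has no robustness at any system of lower order. With a sufficiently long random excitation that is independent of the noise, the order and the effective noise level can be recovered from one finite trajectory. The standard regularized scheme is then robustly stabilizing with high probability for small noise. For local stabilization, the exponent of the failure probability is optimal up to the additive constant $N_0$ among designs with continuous controllers that satisfy (17). Output constraints, closed-loop experiments and the exact exponent remain open.

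## References

[1] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, pp. 325–329, 2005.

[2] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: in the shallows of the DeePC," in *Proc. European Control Conf.*, 2019, pp. 307–312.

[3] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Data-driven model predictive control with stability and robustness guarantees," *IEEE Trans. Automat. Control*, vol. 66, no. 4, pp. 1702–1717, 2021.

[4] J. Berberich, J. Köhler, M. A. Müller, and F. Allgöwer, "Stability in data-driven MPC: an inherent robustness perspective," in *Proc. IEEE Conf. Decision and Control*, 2022, arXiv:2205.11859.

[5] J. Bongard, J. Berberich, J. Köhler, and F. Allgöwer, "Robust stability analysis of a simple data-driven model predictive control approach," *IEEE Trans. Automat. Control*, vol. 68, no. 5, 2023.

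[6] J. Berberich and F. Allgöwer, "An overview of systems-theoretic guarantees in data-driven model predictive control," *Annu. Rev. Control Robot. Auton. Syst.*, vol. 8, 2025.

[7] J. Li, D. Shi, and L. Shi, "DeoPC: data-enabled output-feedback predictive control for state regulation," arXiv:2611.25465, 2026.

[8] A. Sasfi, J. Eising, and F. Dörfler, "Soft projections for robust data-driven control," arXiv:2604.00900, 2026.

[9] M. Yin, A. Iannelli, and R. S. Smith, "Maximum likelihood estimation in data-driven modeling and control," *IEEE Trans. Automat. Control*, vol. 68, no. 1, 2023.

[10] A. Chiuso, M. Fabris, V. Breschi, and S. Formentin, "Harnessing uncertainty for a separation principle in direct data-driven predictive control," *Automatica*, vol. 173, 2025.

[11] A. B. Bakushinskii, "Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion," *USSR Comput. Math. Math. Phys.*, vol. 24, no. 4, pp. 181–182, 1984.

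[12] S. Kindermann and A. Neubauer, "On the convergence of the quasioptimality criterion for (iterated) Tikhonov regularization," *Inverse Probl. Imaging*, vol. 2, no. 2, pp. 291–299, 2008.

[13] N. T. Dinh, B. H. Nguyen, A. Peregudin, and E. Dogadin, "Robust data-driven output feedback for systems with unknown input delays," arXiv:2611.00841, 2026.

[14] M. Vidyasagar and N. Viswanadham, "Algebraic design techniques for reliable stabilization," *IEEE Trans. Automat. Control*, vol. 27, no. 5, pp. 1085–1095, 1982.

[15] O. Granichin, "Linear regression and filtering under nonstandard assumptions (arbitrary noise)," *IEEE Trans. Automat. Control*, vol. 49, no. 10, 2004.

[16] M. Simchowitz, R. Boczar, and B. Recht, "Learning linear dynamical systems with semi-parametric least squares," in *Proc. Conf. Learning Theory*, 2019.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.

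[18] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, no. 1, pp. 3–20, 2002.

[19] M. A. Krasnosel'skii and P. P. Zabreiko, *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[20] W. Favoreel, B. De Moor, and M. Gevers, "SPC: subspace predictive control," in *Proc. IFAC World Congress*, 1999.

[21] B. L. Ho and R. E. Kalman, "Effective construction of linear state-variable models from input/output functions," *Regelungstechnik*, vol. 14, pp. 545–548, 1966.

[22] M. Rudelson and R. Vershynin, "Smallest singular value of a random rectangular matrix," *Comm. Pure Appl. Math.*, vol. 62, no. 12, pp. 1707–1739, 2009.

## Appendix A: Proof of Lemma IV.1

We combine a small-ball estimate with a covering of the sphere, as is standard for rectangular random matrices [22]. Let $N_{\mathrm c}=N-M+1$ be the number of columns of $H_{\mathrm{ux}}$.

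**(i). One direction.** Let $b=(b_0,\dots,b_{M-1},b_{\mathrm x})\in\mathbb R^r$ be a unit vector with $b_l\in\mathbb R^m$. Set $b_{-i}=(A^{i-1}B)^\top b_{\mathrm x}$ for $i\ge1$. Entry $j\in\mathbb I_{[0,N_{\mathrm c}-1]}$ of $H_{\mathrm{ux}}^\top b$ is
$$b_{\mathrm x}^\top A^jx_0^{\mathrm d}+\sum_{l=-j}^{M-1}b_l^\top u^{\mathrm d}_{j+l}.$$
Thus $H_{\mathrm{ux}}^\top b=T_bu^{\mathrm d}+t_b$, where $T_b$ and $t_b$ are deterministic and linear in $b$.

By controllability, there is a largest index $l^*$ with $b_{l^*}\ne0$, and $l^*\ge-n_0$. For $j\ge n_0$, the last nonzero block of row $j$ of $T_b$ is at position $j+l^*$. These rows are therefore linearly independent. Compactness of the unit sphere gives $\sigma_{N_{\mathrm c}-n_0}(T_b)\gtrsim1$.

The projector $\Pi$ is deterministic and $\operatorname{rank}(I-\Pi)\le pM$. With $q=N_{\mathrm c}-n_0-pM$, it follows that
$$\sigma_q(\Pi T_b)\ge\sigma_{q+pM}(T_b)\gtrsim1 .$$
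The inequality $\|\Pi H_{\mathrm{ux}}^\top b\|\le\delta$ thus confines the projection of $u^{\mathrm d}$ onto the first $q$ right singular vectors of $\Pi T_b$ to a ball of radius $\lesssim\delta$. Since $u^{\mathrm d}$ has bounded density and bounded support,
$$\Pr\big[\|\Pi H_{\mathrm{ux}}^\top b\|\le\delta\big]\lesssim\delta^q\qquad\text{for all }\delta>0.\tag{20}$$

**(ii). All directions.** For $\delta\le1$, the unit sphere of $\mathbb R^r$ has a $\delta$-net with $\lesssim\delta^{-(r-1)}$ points. If $\sigma_r(H_{\mathrm{ux}}\Pi)\le\delta$, then some net point $b$ satisfies $\|\Pi H_{\mathrm{ux}}^\top b\|\le(1+\|H_{\mathrm{ux}}\|)\delta\lesssim\delta$. By (20) and a union bound,
$$\Pr[\sigma_r(H_{\mathrm{ux}}\Pi)\le\delta]\lesssim\delta^{\,q-r+1}.$$
The exponent is
$$q-r+1=N-(m+p+1)M-2n_0+2\ge N-N_0 .$$
For $s\ge2$, the claim follows with $\delta=2/s$. For $s<2$, it holds after enlarging the constant. ∎

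## Appendix B: Proof of Proposition IV.2

Write $u_{\mathrm p}=u_{[t-n,t-1]}$ and $v=v_{[t-n,t-1]}$. Let $\bar u=\bar u^*(x^0)$, and let $\bar y$ be the corresponding nominal output. By Lemma II.2, $\|(\bar u,\bar y)\|\lesssim h$. Let $\hat\alpha,\hat\sigma$ be optimal in (4), and let $\hat u,\hat y$ denote the optimal input and output over $\mathbb I_{[0,L-1]}$.

**(i). Cost bound.** As in [4], we construct a candidate from the nominal solution. Take the past $\tilde\xi_t$, the future $(\bar u,\bar y)$, and
$$\alpha=S^\dagger\begin{bmatrix}u_{\mathrm p}\\\bar u\\x_{t-n}\end{bmatrix},\qquad\sigma=E_\perp\alpha+\begin{bmatrix}-v\\\mathcal O_L(x_t-x^0)\end{bmatrix}.$$
By (9), this candidate is feasible. It satisfies $\|\alpha\|\lesssim h$ and $\|\sigma\|\lesssim\sqrt\mu\,h+d$. For $\mu>0$, its cost is $\lesssim h^2+d^2/\mu$, so
$$\mu\|\hat\alpha\|+\|\hat\sigma\|\lesssim\sqrt\mu\,h+d.\tag{21}$$
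For $\mu=0$, we have $E_\perp=0$, and (21) holds because $\|\hat\sigma\|\le\|\sigma\|$. In both cases, the vector $s=E_\perp\hat\alpha-\hat\sigma$ satisfies $\|s\|\lesssim\omega\delta$.

**(ii). Approximate feasibility.** By (9), we have $S\hat\alpha=(u_{\mathrm p},\hat u,\hat x_{-n})$ for some state $\hat x_{-n}$. Let $\hat x_k$ be the state trajectory of (1) generated from $\hat x_{-n}$ by the input $(u_{\mathrm p},\hat u)$. The optimal output over $\mathbb I_{[-n,L-1]}$ equals the output of this trajectory plus $s$.

The initial and terminal constraints in (4) therefore give
$$\|\mathcal O_n(\hat x_{-n}-x_{t-n})\|\le\|s\|+\|v\|,\qquad\|\mathcal O_n\hat x_{L-n}\|\le\|s\|.$$
Since $d\le\omega\delta$, we obtain $\hat x_0-x^0=O(\delta)$ and $\hat x_{L-n}=O(\delta)$. Now $\hat x_{L-n}=A^{L-n}\hat x_0+G\hat u$ and $0=A^{L-n}x^0+G\bar u$. Hence
$$G(\hat u-\bar u)=O(\delta).$$
Applying Lemma II.1 twice gives $u',u''\in\mathbb V$ with
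$$Gu'=G\bar u,\quad u'=\hat u+O(\delta),\qquad Gu''=G\hat u,\quad u''=\bar u+O(\delta).\tag{22}$$

**(iii). Optimality conditions.** Let $\langle\cdot,\cdot\rangle$ be the inner product on future input-output trajectories that is defined by the stage costs. Put $Fu=(u,\mathcal T_Lu)$, $\bar w=(\bar u,\bar y)$, $\hat w=(\hat u,\hat y)$ and $\Delta=\bar u-\hat u$. By Part (ii),
$$\bar w-\hat w=F\Delta+O(\delta).\tag{23}$$
The input $u'$ is feasible for Problem (3) at $x^0$, so
$$\langle\bar w,F(u'-\bar u)\rangle\ge0.\tag{24}$$

Let $\psi=(0,u''-\hat u,0)\in\mathbb R^r$. The trajectory $\Theta\psi$ has zero past. Its last $n$ samples also vanish, because $u'',\hat u\in\mathbb V$ and $G(u''-\hat u)=0$. We may therefore add any fraction of $(\Theta\psi,S^\dagger\psi,E_\perp S^\dagger\psi)$ to the optimal trajectory, $\hat\alpha$ and $\hat\sigma$ without leaving the feasible set of (4). For $\mu>0$, optimality and (21) give
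$$-\langle\hat w,F(u''-\hat u)\rangle\le\Big(\mu\|\hat\alpha\|+\frac{\|E_\perp\|}{\mu}\|\hat\sigma\|\Big)\|S^\dagger\psi\|\lesssim\delta\,\|u''-\hat u\|.\tag{25}$$
For $\mu=0$, this variation leaves the slack unchanged. The left-hand side of (25) is then nonpositive, so the final bound holds as well.

By (22), we have $u'-\bar u=-\Delta+O(\delta)$ and $u''-\hat u=\Delta+O(\delta)$. Combining (24) and (25) yields
$$\langle\bar w-\hat w,F\Delta\rangle\lesssim\delta\big(\|\bar w\|+\|\hat w\|+\|\Delta\|+\delta\big).$$
Finally, use (23) together with $\|\bar w\|\lesssim h$ and $\langle F\Delta,F\Delta\rangle\gtrsim\|\Delta\|^2$. This gives
$$\|\Delta\|^2\lesssim\delta\,(h+\|\Delta\|+\delta),$$
which implies (13). ∎
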